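# Proving Termination of the Cascading Indian Buffet Process by Counting Its Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascading Indian buffet process (CIBP) is a prior on layered networks with no fixed limit on width or depth. Its usefulness depends on a theorem of Adams, Wallach and Ghahramani: if the parameters are bounded over the layers, the cascade stops with probability one. We prove this theorem in a few lines from the inequality $x\le e^x$ and the fact that a network has at most one last layer. The proof needs no recurrence theory, no martingales and no division of the states into small and large ones. It also gives a stronger conclusion, an explicit bound on the expected total number of units.

## 1. Introduction

Nonparametric priors let the data determine the size of a latent-variable model. They are practical when a finite set of observations depends on only finitely many latent variables. The Indian buffet process (IBP) of Griffiths and Ghahramani (2006) has this property for one hidden layer. Adams, Wallach and Ghahramani (2010) stacked infinitely many IBPs to obtain the CIBP, a prior on deep belief networks. Each layer of the CIBP is finite by construction. Their main theorem says that the number of nonempty layers is finite too, even when the parameters change with depth, provided they stay bounded. Their argument passes from the Foster–Lyapunov criterion to positive recurrence, then to quasi-stationarity, and then to absorption.

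This paper replaces those steps with a calculation of expected widths. We first recall the process and explain the calculation. We then describe what it says about size, depth and random hyperparameters, and compare it with other extinction arguments. The formal statement and the complete proof are in Appendix A, which can be read on its own and uses no cited result.

## 2. Cascades of Buffets

### 2.1 The Indian buffet process

In the two-parameter IBP (Ghahramani, Griffiths and Sollich, 2007), customers choose dishes in turn. Customer $j$ takes some of the dishes already chosen, and an independent Poisson number of new ones with mean $\alpha\beta/(j+\beta-1)$, where $\alpha,\beta>0$. The number of distinct dishes chosen by $k$ customers is therefore Poisson with mean

$$
\lambda(k;\alpha,\beta)=\sum_{j=1}^{k}\frac{\alpha\beta}{j+\beta-1}.
$$

This is the only property of the IBP that we need.

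### 2.2 The cascade and its last layer

The CIBP starts with $K^{(0)}$ visible units. The $K^{(m)}$ units of layer $m$ act as the customers of an IBP with parameters $\alpha^{(m)},\beta^{(m)}$, and the dishes they choose form layer $m+1$. Once a layer is empty, so are all later ones.

A single number $\lambda$ plays two roles here. Above a nonempty layer of width $k$, the expected width of the next layer is $\lambda$, and the probability that the present layer is the last is $e^{-\lambda}$. Late customers add few dishes, so $\lambda\le k/4+c$ for a constant $c$. The inequality $x\le e^x$ turns this into $\lambda\le k/2+e^{2c}e^{-\lambda}$, which links the two roles:

$$
\text{expected next width}\;\le\;\tfrac12\,(\text{present width})+e^{2c}\,(\text{probability that this layer is the last}).
$$

Over all layers, the probabilities on the right add up to at most one. The expected number of units is therefore at most $2K^{(0)}+2e^{2c}$, and the cascade must stop. This is Theorem A.1.

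### 2.3 Consequences for the prior on networks

The same inequality shows that the depth has a geometric tail (Corollary B.1). It also allows the parameters to be random. A hyperprior with unbounded support, sampled afresh for each layer, almost surely violates the boundedness hypothesis. For independent, identically distributed parameters, however, a finite mean for $\alpha^{(m)}$ is enough, with no condition on $\beta^{(m)}$ (Corollary B.2). Neither corollary is needed for the theorem.

## 3. Discussion

We have derived termination from one inequality between the expected widths of consecutive layers. The observation that $\lambda$ grows more slowly than $k$ is due to Adams et al. (2010), and it is our starting point as well. Their later steps need some care. The positive states of the unconditioned chain are transient, and the usual theory of recurrence and quasi-stationarity concerns chains whose transitions do not change with time. Neither issue arises in a calculation of means.

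The theorem also belongs to the literature on extinction of populations. The shortest route through that literature that we know uses the dichotomy of Jagers (1992): a population whose risk of extinction is bounded below on each bounded range of sizes either dies out or tends to infinity. One checks this hypothesis, bounds the means uniformly, and excludes the second alternative by Fatou's lemma. The dichotomy itself rests on martingale convergence. That tool can be traded for a cutoff on the width, Markov's inequality and a second limit in the cutoff, but the separate uniform bound is still needed. Jagers and Zuyev (2020) prove a related extinction theorem, under different hypotheses, using stopped supermartingales and successive excursions above a threshold. All these arguments show first that the population is often small and then that small populations die. The proof given here has no such stages.

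The closest work in method is the elementary proof of Harris' theorem by Hairer and Mattingly (2011). They combine drift and minorization into a one-step contraction, checked separately for small and large states. The weight $k+A\mathbf 1\{k>0\}$ behind Corollary B.1 is, up to scale, their distance from $k$ to $0$. Summing a drift inequality is also classical; see Foster (1953) and the comparison theorem in Meyn and Tweedie (1993, Chapter 14). So is the use of the fact that extinction happens only once. Our contribution is the shortcut (3), which obtains the extinction term directly from the bound on the mean and so removes the minorization and the case distinction. We have not seen it used for this purpose.

Our constants are crude, although exponential dependence on $\alpha$ cannot be avoided. For fixed parameters, a nonempty layer is the last with conditional probability at most $e^{-\alpha}$. A cascade with $K^{(0)}\ge1$ thus has at least $e^{\alpha}$ nonempty layers on average. Sharper estimates could help in choosing hyperpriors.

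## References

R. P. Adams, H. M. Wallach and Z. Ghahramani. Learning the structure of deep sparse graphical models. *Proceedings of AISTATS*, PMLR 9:1–8, 2010. Version with proof appendix: arXiv:1001.0160.

F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics*, 24:355–360, 1953.

Z. Ghahramani, T. L. Griffiths and P. Sollich. Bayesian nonparametric latent feature models. In *Bayesian Statistics 8*. Oxford University Press, 2007.

T. L. Griffiths and Z. Ghahramani. Infinite latent feature models and the Indian buffet process. In *Advances in Neural Information Processing Systems 18*, 2006.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011. arXiv:0810.2777.

P. Jagers. Stabilities and instabilities in population dynamics. *Journal of Applied Probability*, 29:770–780, 1992.

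P. Jagers and S. Zuyev. Populations in environments with a soft carrying capacity are eventually extinct. *Journal of Mathematical Biology*, 81:845–851, 2020.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

## Appendix A. Proof of Termination for Bounded Parameters

Fix an integer $K^{(0)}\ge0$ and positive numbers $\alpha^{(m)},\beta^{(m)}$ for $m\ge0$. The widths form a Markov chain in which, given $K^{(m)}=k$, the width $K^{(m+1)}$ is Poisson with mean

$$
\lambda_m(k)=\sum_{j=1}^{k}\frac{\alpha^{(m)}\beta^{(m)}}{j+\beta^{(m)}-1}. \tag{1}
$$

Since $\lambda_m(0)=0$, the state $0$ is absorbing. The first assertion below is the theorem of Adams et al. (2010, Appendix A).

**Theorem A.1.** *Suppose that $\alpha^{(m)}<\bar\alpha<\infty$ and $\beta^{(m)}<\bar\beta<\infty$ for every $m$. Then $\mathbb P(K^{(m)}=0)\to1$ as $m\to\infty$. Moreover, with $c=\bar\alpha\lceil4\bar\alpha\bar\beta\rceil$,*

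$$
\sum_{m=0}^{\infty}\mathbb E K^{(m)}\le 2K^{(0)}+2e^{2c}. \tag{2}
$$

*Proof.* Write $\lambda=\lambda_m(k)$. Every term of (1) is at most $\bar\alpha$, and every term after the first $\lceil4\bar\alpha\bar\beta\rceil$ is at most $1/4$. Hence $\lambda\le k/4+c$. Double this, subtract $\lambda$, and use $x\le e^x$:

$$
\lambda\;\le\;\frac k2+(2c-\lambda)\;\le\;\frac k2+e^{2c}e^{-\lambda}. \tag{3}
$$

Given $K^{(m)}=k$, the next width has mean $\lambda$ and is zero with probability $e^{-\lambda}$. Multiplying (3) by $\mathbb P(K^{(m)}=k)$ and summing over $k\ge1$ therefore gives

$$
\mathbb E K^{(m+1)}\;\le\;\tfrac12\,\mathbb E K^{(m)}+e^{2c}\,\mathbb P\big(K^{(m)}>0,\;K^{(m+1)}=0\big). \tag{4}
$$

In particular, each $S_n=\sum_{m=0}^{n}\mathbb E K^{(m)}$ is finite. The events in (4) are disjoint for different $m$, because $0$ is absorbing. Summing (4) over $m<n$ thus yields

$$
S_n\le K^{(0)}+\tfrac12S_n+e^{2c}.
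$$

This proves (2), and so $\mathbb P(K^{(m)}>0)\le\mathbb E K^{(m)}\to0$. $\qquad\blacksquare$

## Appendix B. Proofs for Depth and Random Parameters

**Corollary B.1.** *Under the hypotheses of Theorem A.1, with $A=e^{2c}$,*

$$
\mathbb P(K^{(m)}>0)\le K^{(0)}\Big(1-\frac1{2(1+A)}\Big)^{m}\qquad\text{for all } m\ge 0.
$$

*Proof.* Put $p_m=\mathbb P(K^{(m)}>0)$ and $v_m=\mathbb E K^{(m)}+Ap_m$. Since $p_m\le\mathbb E K^{(m)}$,

$$
(1+A)\,p_m\le v_m\le(1+A)\,\mathbb E K^{(m)}. \tag{5}
$$

The probability in (4) equals $p_m-p_{m+1}$. Hence (4) and (5) give

$$
v_{m+1}\le v_m-\tfrac12\,\mathbb E K^{(m)}\le\Big(1-\frac1{2(1+A)}\Big)v_m.
$$

Iterate, and apply (5) at depths $m$ and $0$. $\qquad\blacksquare$

**Corollary B.2.** *Let the pairs $(\alpha^{(m)},\beta^{(m)})$ be independent and identically distributed in $(0,\infty)^2$, with $\mathbb E\alpha^{(0)}<\infty$. Given these pairs, let the widths evolve as in Appendix A. Then the conclusions of Theorem A.1 and Corollary B.1 hold for some finite $c$ that depends only on the distribution of the pairs.*

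*Proof.* Let $g(k)=\mathbb E\lambda_m(k)$, which does not depend on $m$. The $j$th term of (1) is at most $\alpha^{(m)}$ and tends to zero as $j\to\infty$. By dominated convergence its mean tends to zero too, so $g(k)\le k/4+c$ for some finite $c$. Thus (3) holds with $g(k)$ in place of $\lambda$.

The width $K^{(m)}$ is independent of $(\alpha^{(m)},\beta^{(m)})$. Given $K^{(m)}=k$, the next width therefore has mean $g(k)$ and is zero with probability $\mathbb E e^{-\lambda_m(k)}$. By Jensen's inequality this probability is at least $e^{-g(k)}$. Hence (4) holds, and both earlier proofs continue from (4) unchanged. $\qquad\blacksquare$
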